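# Sharp Regret Lower Bound for Gaussian Process Bandits with Squared Exponential Kernel in Hypersphere: Leading Constant and Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noisy Gaussian process (GP) bandits on the hypersphere $\mathbb S^d$, with a reward function of bounded norm in the reproducing kernel Hilbert space (RKHS) of the squared exponential (SE) kernel. Iwazaki (2026) proved that finding an $\epsilon$-optimal point with probability $1-\delta$ takes $\Omega(\sigma^2\epsilon^{-2}(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)^d\ln\frac1\delta)$ steps, with an unspecified dimension-dependent constant. We prove that the minimax number of steps is

$$
(1+o(1))\,(1-\delta)\Bigl(\sqrt{d\ln d}+\sqrt{2\ln\tfrac1\delta}\Bigr)^2\,\frac{\sigma^2}{\epsilon^2}\cdot\frac{2}{d!}\left(\frac{2\ln\frac1\epsilon}{\ln\ln\frac1\epsilon}\right)^d,
$$

where first $\epsilon\to0$ and then $d/\delta\to\infty$ in any manner. For every fixed $d$ and $\delta<1/3$, the formula holds up to absolute constants. We also prove that, for large $T$, the minimax cumulative regret is $\sigma\sqrt{\frac{d\ln(d+1)}{d!}\,T(\ln T/\ln\ln T)^d}$ up to absolute constants. The factor $d\ln d$ is missed by lower bounds based on the effective dimension. We obtain it by hiding a peak in a weak random background.

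## 1. Introduction

This paper asks exactly how hard the frequentist GP bandit problem is for the SE kernel. Scarlett et al. (2017) proved an $\Omega(\sqrt{T(\ln T)^{d/2}})$ lower bound on the cumulative regret. On $\mathbb S^d$, Iwazaki (2026) raised it to $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$. Ma and Scarlett (2026) then proved a lower bound for general kernels in terms of an effective dimension. In our setting, that effective dimension is asymptotically at most $\mathfrak D(T)$, where

$$
\mathfrak D(u):=\frac{2}{d!}\left(\frac{\ln u}{\ln\ln u}\right)^d .
$$

These results say that the problem is at least as hard as a bandit with $\mathfrak D$ independent arms. They leave open the leading constant and the true dependence on $d$.

We show that the problem is harder than a $\mathfrak D$-armed bandit, by a factor that diverges with $d$. The quantity that governs it is

$$
\beta=\beta(d,\delta):=\sqrt{d\ln d}+\sqrt{2\ln(1/\delta)} .
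$$

**Contributions.**

- We strengthen both main theorems of Iwazaki (2026). The factor $\ln(1/\delta)$ becomes $\beta^2$, and the hidden constant becomes asymptotically explicit (Theorems 3.1 and 3.2).
- We introduce hard functions with a random background, together with a second-moment argument that remains valid under adaptive queries (Section 4).
- We prove matching upper bounds. The match includes the leading constant for the simple regret, and holds up to an absolute constant for the expected cumulative regret (Section 5).

**Table 1.** Bounds on $\mathbb S^d$ for large $T$ or small $\epsilon$. Here $\mathfrak D$ means $\mathfrak D(T)$ or $\mathfrak D(B^2/\epsilon^2)$. The constants $c,C$ are absolute, $O^*$ hides powers of logarithms whose exponents do not depend on $d$, and $o(1)$ refers to $d/\delta\to\infty$.

| | Expected cumulative regret | Steps for simple regret $\epsilon$ |
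|---|---|---|
| Information-gain upper bounds | $O^*(\sqrt{T\mathfrak D})$ | $O^*(\mathfrak D/\epsilon^2)$ |
| Lower bound, Iwazaki (2026) | $c_{d,\theta}\,\sigma\sqrt{T\mathfrak D}$ | $c_{d,\theta}\ln\frac1\delta\cdot\sigma^2\mathfrak D/\epsilon^2$ |
| **Lower bound, this paper** | $c\,\sigma\sqrt{d\ln(d+1)\,T\mathfrak D}$ | $(1-o(1))(1-\delta)\beta^2\sigma^2\mathfrak D/\epsilon^2$ |
| **Upper bound, this paper** | $C\sigma\sqrt{d\ln(d+1)\,T\mathfrak D}$ | $(1+o(1))(1-\delta)\beta^2\sigma^2\mathfrak D/\epsilon^2$ |

**Limitations.** The results concern the hypersphere, and they require $T$ large or $\epsilon$ small depending on $d$. The leading constant is identified only for the simple regret, and only as $d\to\infty$ or $\delta\to0$. The absolute constants produced by the proofs are poor. The exponents of $\ln T$ and $\ln\ln T$ in Iwazaki's bound are unchanged, as Section 5 shows they must be.

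### 1.1 Related Works

**Regret Lower Bounds.** Scarlett et al. (2017) and Cai and Scarlett (2021) combine bump functions with a change of measure. The closest work is Iwazaki (2026), whose peak function we reuse. Ma and Scarlett (2026) average over a peak location drawn from an optimal design. They obtain a bound of order $\sigma\sqrt{Td_T}$, where $d_T$ is the effective dimension, and thereby extend Iwazaki's rate to the cube. On the sphere, our bound exceeds theirs by a factor of order at least $\sqrt{d\ln d}$.

**Regret Upper Bounds.** Most analyses use the maximum information gain $\gamma_T$ of Srinivas et al. (2010). They reach $O^*(\sqrt{T\gamma_T})$ cumulative regret (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022) and $O^*(\sqrt{\gamma_T/T})$ simple regret (Vakili et al., 2021). Iwazaki (2026) proved $\gamma_T=O((\ln T)^{d+1}(\ln\ln T)^{-d})$, and Janz et al. (2026) showed that this order is sharp on the cube. For independent arms, Hassidim et al. (2020) obtained the leading constant $2\sigma^2\epsilon^{-2}\ln\frac1\delta$ per arm by discarding most arms at once. Our simple regret algorithm follows that idea.

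**Origins of the Tools.** Truncated second moments are standard in detection problems (Ingster, 1997; Banks et al., 2018). Our windows combine the polynomial kernel of Newman and Shapiro (1964) with the random partition of Charikar et al. (1998).

The cumulative regret upper bound uses the information ratio (Russo and Van Roy, 2016), its version for partitions (Dong and Van Roy, 2018), and minimax duality and Tsallis potentials (Lattimore and Szepesvári, 2019; Bubeck and Sellke, 2020). We tune the Tsallis exponent as in bandits with expert advice (Cesa-Bianchi et al., 2024). Bounding packing numbers by Lelong's inequality goes back to Gromov; see Dinh and Sibony (2010).

## 2. Preliminaries

### 2.1 Basic Problem Description

Let $\mathbb S^d\subset\mathbb R^{d+1}$ be the unit sphere, and let $k(x,x')=\exp(-\|x-x'\|^2/\theta)$ with $\theta>0$. The unknown reward $f$ lies in the ball $\mathcal H(B)$ of radius $B$ in the RKHS of $k$ on $\mathbb S^d$. At step $t$, a possibly randomized algorithm chooses $x_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. After $T$ steps it reports a point $\hat x$. The cumulative and simple regrets are

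$$
R_T=\sum_{t=1}^T\bigl(\max f-f(x_t)\bigr),\qquad r_T=\max f-f(\hat x).
$$

Let $R_T^*$ be the infimum over algorithms of $\sup_{f\in\mathcal H(B)}\mathbb E_fR_T$. Let $T^*(\epsilon,\delta)$ be the least $T$ for which some algorithm has $\mathbb P_f(r_T>\epsilon)\le\delta$ for all $f\in\mathcal H(B)$. Throughout, $\delta\in(0,1/3)$, and $c,C$ without subscripts are positive absolute constants.

### 2.2 Summary of the Existing Proof

The existing proofs compare a reference function with alternatives that have a peak of height about $\epsilon$. A correct algorithm must collect Kullback–Leibler divergence about $\ln(1/\delta)$ against a typical alternative. With the constants tracked, this argument gives the following bound, proved in Appendix A.

**Lemma 2.1.** *Let $\gamma\in(0,1)$. If $\epsilon/B$ is small enough, depending on $d,\theta,\gamma$, then*

$$
T^*(\epsilon,\delta)\ge 2(1-\gamma)\ln(1/\delta)\,\sigma^2\epsilon^{-2}\,\mathfrak D(B^2/\epsilon^2).
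$$

To go further, we must show that an algorithm can fail even after collecting divergence of order $d\ln d$ against a typical alternative.

### 2.3 Spherical Harmonics and Polynomials on the Hypersphere

Let $\mu$ be the uniform probability measure, $\rho$ the geodesic distance, and $V(r)$ the measure of a cap of radius $r$. The ratio $V(r)/r^d$ is non-increasing, and $(r/\pi)^d\le V(r)\le r^d$ for $r\le\pi$.

Let $\mathcal P_N$ be the space of polynomials of degree at most $N$ on $\mathbb S^d$. Its dimension is

$$
D=D_N=\binom{N+d}{d}+\binom{N+d-1}{d}\ge\frac{2N^d}{d!},
$$

with asymptotic equality as $N\to\infty$. Let $\sqrt D\,\phi(x)\in\mathbb R^D$ list an $L^2(\mu)$-orthonormal basis of $\mathcal P_N$, and put $K(x,z)=\langle\phi(x),\phi(z)\rangle$. Up to scaling, $K(\cdot,z)$ is the peak function of Iwazaki (2026). For $N\ge d$,

$$
\|\phi(x)\|=1,\qquad \int\phi\phi^\top d\mu=\frac ID,\qquad \|\phi(x)-\phi(z)\|\le N\sqrt{2/d}\,\|x-z\|. \tag{1}
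$$

Indeed, the addition theorem writes $K$ as a convex combination of the Legendre polynomials $P_{n,d+1}(x^\top z)$ with $n\le N$, and $|P'_{n,d+1}|\le n(n+d-1)/d$ (Atkinson and Han, 2012, Chapter 2).

Put $N_\epsilon=\ln(B^2/\epsilon^2)/\ln\ln(B^2/\epsilon^2)$, so that $\mathfrak D(B^2/\epsilon^2)=2N_\epsilon^d/d!$. At accuracy $\epsilon$, the RKHS ball behaves like the polynomials of degree $N_\epsilon$. The proof is in Appendix A.

**Lemma 2.2.** *Let $a\in(0,1)$, and let $\epsilon/B$ be small enough, depending on $d,\theta,a$.*

1. *Every polynomial $p$ of degree at most $(1-a)N_\epsilon$ with $\|p\|_\infty\le2\epsilon$ lies in $\mathcal H(B)$.*
2. *Every $f\in\mathcal H(B)$ is within uniform distance $B(\epsilon/B)^{1+a/2}$ of a polynomial of degree at most $\lceil(1+a)N_\epsilon\rceil$.*

## 3. Sharp Lower Bounds for SE Kernel on Hypersphere

Define

$$
T_0(\epsilon,\delta):=(1-\delta)\,\beta(d,\delta)^2\,\frac{\sigma^2}{\epsilon^2}\,\mathfrak D\!\left(\frac{B^2}{\epsilon^2}\right).
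$$

Each of the following theorems holds in two forms:

- **(a)** with $\kappa$ equal to an absolute constant $c>0$, for all $d\ge1$ and $\delta\in(0,1/3)$;
- **(b)** with any prescribed $\kappa\in(0,1)$, once $d/\delta$ exceeds a threshold depending only on $\kappa$.

**Theorem 3.1 (Simple regret lower bound).** *If $\epsilon/B$ is small enough, depending only on $d,\theta,\kappa$, then*

$$
T^*(\epsilon,\delta)\ge\kappa\,T_0(\epsilon,\delta).
$$

**Theorem 3.2 (Cumulative regret lower bound).** *Let $T$ be large enough, depending on $d,\theta,B,\sigma,\delta,\kappa$. For every algorithm there is $f\in\mathcal H(B)$ such that, with probability greater than $\delta$,*

$$
R_T>\sigma\,\beta(d,\delta)\sqrt{\kappa(1-\delta)\,T\,\mathfrak D(T)} .
$$

*In particular, $R_T^*\ge c\,\sigma\sqrt{d\ln(d+1)\,T\,\mathfrak D(T)}$ for all large $T$.*

Both theorems are proved in Appendix C.

## 4. Proof Overview

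We add a weak random polynomial to the peak. Repeated queries cannot average this background away, so it limits the information available in any single direction of $\mathbb R^D$. Under that limit, we show that adaptivity does not help to locate the peak.

In this section and Appendix B, $d$ exceeds a large absolute constant and $\epsilon/B$ is small depending on $d,\theta$. We set

$$
N=\lfloor(1-3/d^2)N_\epsilon\rfloor,\qquad h=\frac{\epsilon}{1-5/d},\qquad \Gamma=d^{20}.
$$

The four lemmas below are proved in Appendix B.

### 4.1 Hard Function Construction on Hypersphere

A single Gaussian polynomial cannot serve as the background, because its maximum diverges with $N$. We therefore glue independent copies together with polynomial windows.

**Lemma 4.1 (Windows).** *There are finitely many points $c_b\in\mathbb S^d$, polynomials $\psi_b\ge0$ of degree at most $2N/d^2$, and Borel sets $Z_b\subset\mathbb S^d$ with the following properties.*

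1. *For all $x$, $\sum_b\psi_b(x)=1$ and $\sum_b\psi_b(x)(1+N\rho(x,c_b))\le d^7$.*
2. *$\psi_b\ge1-1/d$ on $Z_b$.*
3. *Each $Z_b$ is empty or has measure at least $1/D$, and $\sum_b\mu(Z_b)\ge1-3/d$.*

Given vectors $g_b\in\mathbb R^D$, define the background $F$ and, for $u\in\mathbb R^D$, the function $f_{b,u}$:

$$
F=\Gamma^{-1/2}\sum_b\psi_b\langle g_b,\phi\rangle,\qquad f_{b,u}=h\bigl(F+\psi_b\langle u,\phi\rangle\bigr).
$$

Call $g_b$ *tame* if $|\langle g_b,\phi(x)\rangle|\le d^2(1+N\rho(x,c_b))$ for all $x$. The hard functions are the $f_{b,\phi(z)}$ with $z\in Z_b$ and all background vectors tame.

### 4.2 Properties of New Hard Function

**Lemma 4.2.** *A standard Gaussian $g_b$ is tame with probability at least $1-e^{-d^3}$. If all background vectors are tame and $z\in Z_b$, then $f_{b,\phi(z)}\in\mathcal H(B)$, and no point $x$ with $K(x,z)\le1/d$ is $\epsilon$-optimal for it.*

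Fix an algorithm and an index $b$. Draw the background vectors independently: $g_b$ is standard Gaussian, and the others are standard Gaussian conditioned on being tame. Let $\mathbb P_u$ be the resulting law when the reward is $f_{b,u}$.

Let $\mathcal F_0$ be generated by the algorithm's random seed and all background vectors except $g_b$. Let $\mathcal F_t$ also contain the first $t$ observations.

**Lemma 4.3 (The background limits information).** *There are $\mathcal F_{t-1}$-measurable vectors $v_t\in\mathbb R^D$ and real variables $e_t$ with $\mathcal F_t=\mathcal F_0\vee\sigma(e_1,\dots,e_t)$ such that the following hold. Under $\mathbb P_0$, the $e_t$ are independent standard Gaussians, independent of $\mathcal F_0$. With $A=\sum_{t\le T}v_tv_t^\top$,*

$$
\frac{d\mathbb P_u}{d\mathbb P_0}\bigg|_{\mathcal F_T}=\exp\Bigl(\sum_{t\le T}\langle v_t,u\rangle e_t-\tfrac12u^\top Au\Bigr),\qquad A\preceq\Gamma I. \tag{2}
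$$

*Moreover, $\operatorname{tr}A\le(h/\sigma)^2\sum_{t\le T}\psi_b(x_t)^2$.*

### 4.3 Bounding Regret

The next lemma is the core of the paper.

**Lemma 4.4 (Adaptive queries miss the peak).** *Let $\gamma\in(0,1/2)$, let $d$ be large depending on $\gamma$, and put $\Lambda=(1-\gamma)d\ln d$. Consider any family $(\mathbb P_u)$ of the form (2), with $v_t$ and $e_t$ as described there. For every $\mathcal F_T$-measurable $\hat x\in\mathbb S^d$ and every Borel set $Z$ with $p:=\mu(Z)\ge1/D$,*

$$
\frac1p\int_Z\mathbb P_{\phi(z)}\Bigl(\phi(z)^\top A\phi(z)\le\Lambda,\ K(\hat x,z)\le\tfrac1d\Bigr)d\mu(z)\ \ge\ \mathbb E_0\Bigl(1-\frac{\operatorname{tr}A}{\Lambda pD}\Bigr)_+-\frac1d .
$$

**Proof Sketch.** We stop the likelihood ratio of each location $z$ just below the level $d^{d/2}$. The stopped ratios at $z$ and $z'$ can be noticeably correlated only if $\phi(z')$ correlates with one of polynomially many vectors determined by $z$ and the history. Such points $z'$ have measure at most $d^{-(1-o(1))d/2}/D$, which compensates for the size of the ratios.

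The lemma yields the term $\sqrt{d\ln d}$ in $\beta$. To add $\sqrt{2\ln(1/\delta)}$, we apply it to a lowered peak and then raise the peak by a change of measure.

## 5. Matching Upper Bounds

In this section $d,\theta,B,\sigma,\delta$ are fixed while $\epsilon\to0$ or $T\to\infty$.

**Theorem 5.1 (Simple regret upper bound).** *For all $d\ge1$ and $\delta\in(0,1/3)$,*

$$
\limsup_{\epsilon\to0}\frac{T^*(\epsilon,\delta)}{T_0(\epsilon,\delta)}\le C .
$$

*The constant $C$ can be replaced by any $\kappa>1$ once $d/\delta$ exceeds a threshold depending only on $\kappa$.*

**Theorem 5.2 (Cumulative regret upper bound).** *For all $d\ge1$ and all large $T$,*

$$
R_T^*\le C\sigma\sqrt{d\ln(d+1)\,T\,\mathfrak D(T)} .
$$

The proofs are in Appendices D and E. Together with Section 3, these theorems give the statements in the abstract.

## 6. Discussion

The factor $d\ln d$ has a geometric interpretation. The peak $K(\cdot,z)$ has width about $\sqrt d/N$, so the sphere holds about $(N/\sqrt d)^d$ distinguishable peaks. The space $\mathcal P_N$ has only about $(N/d)^d$ dimensions. Up to factors $e^{O(d)}$, each dimension is therefore shared by $d^{d/2}$ candidate locations. The largest of that many standard Gaussians is about $\sqrt{d\ln d}$, and Lemma 4.4 shows that adaptive sampling cannot avoid this cost.

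Three questions remain open here: the leading constant of the cumulative regret, the analogous formulas on other domains, and an efficient algorithm attaining Theorem 5.2.

## 7. Conclusion

For the SE kernel on the hypersphere, we identified the leading constant of the minimax sample complexity as $d/\delta\to\infty$. We also determined the minimax cumulative regret up to a constant independent of the dimension. Both exceed what the effective dimension alone predicts.

## Appendix A. Proofs of Lemmas in Section 2

### A.1 Proof of Lemma 2.2

The spherical harmonics of degree $n$ are Mercer eigenfunctions of $k$. Their eigenvalue $\lambda_n>0$ satisfies $\ln\lambda_n\sim-n\ln n$ (Minh et al., 2006, Theorem 2). Also, $N_\epsilon\ln N_\epsilon\sim2\ln(B/\epsilon)$.

In part 1, the RKHS norm of $p$ is therefore at most

$$
2\epsilon\max_{n\le(1-a)N_\epsilon}\lambda_n^{-1/2}=2\epsilon\,(B/\epsilon)^{1-a+o(1)}\le B .
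$$

In part 2, truncate the harmonic expansion of $f$ at $N=\lceil(1+a)N_\epsilon\rceil$. By Cauchy–Schwarz and the addition theorem, the uniform error is at most

$$
B\Bigl(\sum_{n>N}\lambda_n(D_n-D_{n-1})\Bigr)^{1/2}=B(\epsilon/B)^{1+a+o(1)}.\qquad\square
$$

### A.2 Proof of Lemma 2.1

Let $a\in(0,1/2)$, $N=\lfloor(1-a)N_\epsilon\rfloor$, and $h=\epsilon/(1-a)$. By Lemma 2.2, $hK(\cdot,z)\in\mathcal H(B)$.

Draw $z\sim\mu$ and run a correct algorithm for $T$ steps. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $z$ and the history when the reward is $hK(\cdot,z)$ and $0$, respectively. By (1), $\int K(x,z)^2d\mu(z)=1/D$, so

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{h^2T}{2\sigma^2D}.
$$

The event $\{K(\hat x,z)\ge a\}$ has $\mathbb P$-probability at least $1-\delta$. By Markov's inequality, its $\mathbb Q$-probability $q$ is at most $1/(a^2D)$. With $H$ denoting the binary entropy, data processing gives

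$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\ge(1-q)\ln(1/\delta)-H(q)\ge(1-q-H(q))\ln(1/\delta).
$$

As $\epsilon/B\to0$, we have $q\to0$ and $D/\mathfrak D(B^2/\epsilon^2)\to(1-a)^d$. Choosing $a$ small in terms of $d$ and $\gamma$ proves the lemma. $\square$

## Appendix B. Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4.1

**A concentrated kernel.** Put $m=\lfloor N/d^2\rfloor$. Let $P$ be the orthogonal polynomial of degree $m+1$ for the law of $x^\top w$ under $w\sim\mu$. This is the Jacobi polynomial with both parameters equal to $d/2-1$. Let $\cos\vartheta$ be its largest zero. Define

$$
Q(x,w)\propto\left(\frac{P(x^\top w)}{x^\top w-\cos\vartheta}\right)^2,\qquad \int Q(x,w)\,d\mu(w)=1 .
$$

Since $Q(x,\cdot)$ is the square of an $L^2$-unit vector of $\mathcal P_m$, we have $Q\le D_m$.

Orthogonality gives $\int Q(x,w)(x^\top w-\cos\vartheta)\,d\mu(w)=0$. Hence $\int Q(x,w)\|x-w\|^2d\mu(w)\le\vartheta^2$. As $m\to\infty$, $m\vartheta$ tends to the first positive zero of the Bessel function $J_{d/2-1}$ (Szegő, 1939, Theorem 8.1.2). That zero is $(1+o(1))d/2$ as $d\to\infty$ (Watson, 1944, Chapter XV). Since $\rho(x,w)\le\frac\pi2\|x-w\|$, it follows that

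$$
\int Q(x,w)\rho(x,w)\,d\mu(w)\le\frac{\pi\vartheta}{2}\le\frac{d^3}{N}. \tag{3}
$$

**A partition.** Put $\Delta=d^6/N$. Draw independent uniform points $c_1,c_2,\dots$, and assign each point of the sphere to the first $c_b$ within distance $\Delta$. Almost surely this gives a finite partition $(\mathcal R_b)$. Two points at distance $r<\Delta$ fall in the same part with probability at least

$$
\frac{V(\Delta-r)}{V(\Delta+r)}\ge\Bigl(\frac{\Delta-r}{\Delta+r}\Bigr)^d\ge1-\frac{2dr}{\Delta}.
$$

The final bound is trivial for $r\ge\Delta$.

Define $\psi_b(x)=\int_{\mathcal R_b}Q(x,w)\,d\mu(w)$. By (3), we can fix a realization with

$$
\sum_b\int_{\mathcal R_b}(1-\psi_b)\,d\mu\le\frac{2d}{\Delta}\cdot\frac{d^3}N=\frac2{d^2}.
$$

Property 1 holds because (3) and the triangle inequality bound the second sum in it by $1+d^3+d^6$.

**The sets $Z_b$.** Let $Z_b=\{z\in\mathcal R_b:\psi_b(z)\ge1-1/d\}$. By Markov's inequality, $\sum_b\mu(Z_b)\ge1-2/d$.

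If $Z_b\neq\emptyset$, then $D_m\,\mu(\mathcal R_b)\ge1/2$, so at most $2D_m$ of these sets are nonempty. Replace those of measure below $1/D$ by the empty set. This removes measure at most $2D_m/D\le1/d$. $\square$

### B.2 Proof of Lemma 4.2

By (1) and the Sudakov–Fernique inequality, the expected maximum of $\langle g_b,\phi\rangle$ over the cap of radius $j/N$ around $c_b$ is at most $j\sqrt{2(d+1)/d}\le2j$.

If $g_b$ is not tame, then for some integer $j\ge1$ the maximum of $|\langle g_b,\phi\rangle|$ over that cap exceeds $d^2j$. By Gaussian concentration, this has probability at most

$$
\sum_{j\ge1}2e^{-(d^2-2)^2j^2/2}\le e^{-d^3}.
$$

Now suppose that all vectors are tame. Property 1 of Lemma 4.1 gives $\|F\|_\infty\le d^{-10}d^2d^7=1/d$. Thus $f=f_{b,\phi(z)}$ satisfies $\|f\|_\infty\le2\epsilon$. Its degree is at most $(1+2/d^2)N\le(1-1/d^2)N_\epsilon$, so $f\in\mathcal H(B)$ by Lemma 2.2.

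Finally, $f(z)\ge h(1-2/d)$, while $f(x)\le2h/d$ whenever $K(x,z)\le1/d$. The difference is at least $h(1-4/d)>\epsilon$. $\square$

### B.3 Proof of Lemma 4.3

Subtract from the $t$-th observation the contribution of the background vectors other than $g_b$, and divide by $\sigma$. The result is

$$
\tilde y_t=\langle q_t,\,u+\Gamma^{-1/2}g_b\rangle+\mathcal N(0,1),\qquad q_t=(h/\sigma)\psi_b(x_t)\phi(x_t).
$$

Put $M_t=(I+\Gamma^{-1}\sum_{i\le t}q_iq_i^\top)^{-1}$. Under $\mathbb P_u$ and given $\mathcal F_t$, the vector $u+\Gamma^{-1/2}g_b$ is Gaussian. Its covariance is $M_t/\Gamma$ and its mean is $M_t(u+\Gamma^{-1}\sum_{i\le t}q_i\tilde y_i)$. Define

$$
s_t^2=1+\frac{q_t^\top M_{t-1}q_t}{\Gamma},\qquad v_t=\frac{M_{t-1}q_t}{s_t},\qquad e_t=\frac{\tilde y_t-\mathbb E_0[\tilde y_t\mid\mathcal F_{t-1}]}{s_t}.
$$

Under $\mathbb P_u$ and given $\mathcal F_{t-1}$, the variable $e_t$ has law $\mathcal N(\langle v_t,u\rangle,1)$. This gives the density in (2).

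The Sherman–Morrison formula gives $v_tv_t^\top=\Gamma(M_{t-1}-M_t)$. Hence $A=\Gamma(I-M_T)\preceq\Gamma I$. The trace bound follows from $\|v_t\|\le\|q_t\|$. $\square$

### B.4 Proof of Lemma 4.4

Put $\eta=d^{-40}$ and $\ell=\frac12(1-\gamma/4)\,d\ln d$. The number $\omega_d$ in Lemma F.2 satisfies $\ln\omega_d\sim-\frac12d\ln d$. So for large $d$,

$$
5d^{120}e^\ell\omega_d\le\eta. \tag{4}
$$

**Step 1: stopped likelihood ratios.** We may assume that $e_t=W_t-W_{t-1}$, where $W$ is a $\mathbb P_0$-Brownian motion independent of $\mathcal F_0$. For real $t\in[0,T]$, define

$$
A_t=\int_0^tv_{\lceil s\rceil}v_{\lceil s\rceil}^\top ds,\qquad a_t(z)=\phi(z)^\top A_t\phi(z),
$$

$$
L_t(z)=\exp\Bigl(\int_0^t\langle v_{\lceil s\rceil},\phi(z)\rangle\,dW_s-\tfrac12a_t(z)\Bigr).
$$

Then $A_T=A$, and $L_T(z)$ is the density of $\mathbb P_{\phi(z)}$. Since $A\preceq\Gamma I$, all the stochastic exponentials below have mean one.

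Let $\tau(z)$ be the first time at which $L_t(z)=e^\ell$, or $T$ if there is no such time. Put $\hat L(z)=L_{\tau(z)}(z)$. Then $\hat L(z)\le e^\ell$ and $\mathbb E_0\hat L(z)=1$.

Let $\mathcal E_z$ be the event in the statement, and put $\lambda=1+\gamma/2$. Apply optional stopping to the martingale $L_t(z)^\lambda e^{-\lambda(\lambda-1)a_t(z)/2}$. This gives

$$
e^\ell\,\mathbb P_0\bigl(\tau(z)<T,\ a_T(z)\le\Lambda\bigr)\le e^{-(\lambda-1)(\ell-\lambda\Lambda/2)}\le e^{-\gamma^2d\ln d/16}\le\eta .
$$

Since $L_T(z)=\hat L(z)$ when $\tau(z)=T$, we get $\mathbb P_{\phi(z)}(\mathcal E_z)\ge\mathbb E_0[\hat L(z)\mathbf 1_{\mathcal E_z}]-\eta$.

By Lemma F.2 with $v=\phi(\hat x)$, and by (4),

$$
\int\hat L(z)\mathbf 1\{K(\hat x,z)>1/d\}\,d\mu(z)\le e^\ell\omega_d/D\le\eta p .
$$

Therefore

$$
\int_Z\mathbb P_{\phi(z)}(\mathcal E_z)\,d\mu\ \ge\ \mathbb E_0\int_Z\hat L\,\mathbf 1\{a_T\le\Lambda\}\,d\mu-2\eta p. \tag{5}
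$$

**Step 2: covariances.** Put $\chi(z,z')=\phi(z)^\top A_{\tau(z)\wedge\tau(z')}\phi(z')$. The product $\hat L(z)\hat L(z')e^{-\chi(z,z')}$ is the stochastic exponential of the sum of the two stopped integrals, so it has mean one. Splitting on whether $\chi\le\eta$ gives

$$
\mathbb E_0[\hat L(z)\hat L(z')]\le e^\eta+\Xi(z,z'),\qquad \Xi(z,z'):=e^\ell\,\mathbb E_0\bigl[\hat L(z)\mathbf 1\{\chi(z,z')>\eta\}\bigr].
$$

Fix $z$ and a sample path. For $s\le t$ we have $0\preceq A_t-A_s\preceq\Gamma I$, and hence

$$
\|A_t\phi(z)-A_s\phi(z)\|^2\le\Gamma\,(a_t(z)-a_s(z)).
$$

The function $t\mapsto a_t(z)$ is continuous, non-decreasing, and at most $\Gamma$. Mark the first time at which it reaches each multiple of $\eta^2/(4\Gamma)$, including zero. There are at most $1+4\Gamma^2/\eta^2\le5d^{120}$ marked times. Every $A_t\phi(z)$ is within $\eta/2$ of $A_s\phi(z)$ for some marked time $s$.

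So if $\chi(z,z')>\eta$, then some marked $s$ satisfies

$$
\langle\Gamma^{-1}A_s\phi(z),\phi(z')\rangle>\frac{\eta}{2\Gamma}\ge d^{-61}.
$$

The vector $\Gamma^{-1}A_s\phi(z)$ has norm at most one. By Lemma F.2, on every path the set of such $z'$ has measure at most $5d^{120}\omega_d/D$. Fubini's theorem and (4) now give

$$
\operatorname{Cov}_0(\hat L(z),\hat L(z'))\le2\eta+\Xi(z,z'),\qquad \int\Xi(z,z')\,d\mu(z')\le\frac\eta D. \tag{6}
$$

**Step 3: removing the likelihood ratios.** Define

$$
X=\int_Z(\hat L-1)\,d\mu,\qquad Y=\int_Z(\hat L-1)\,\phi\phi^\top d\mu .
$$

By (6) and $p\ge1/D$, we have $\mathbb E_0X^2\le3\eta p^2$. Using also $K^2\le1$ and $\int K(z,\cdot)^2d\mu=1/D$, the Frobenius norm of $Y$ satisfies

$$
\mathbb E_0\|Y\|_F^2=\iint_{Z\times Z}\operatorname{Cov}_0(\hat L(z),\hat L(z'))\,K(z,z')^2\,d\mu\,d\mu\le\frac{3\eta p}{D}.
$$

On the event $\operatorname{tr}A\le\Lambda pD$, we have $\|A\|_F^2\le\Gamma\Lambda pD$. Also, $\int_Za_T\,d\mu\le\operatorname{tr}A/D$ by (1). Since $\mathbf 1\{a_T\le\Lambda\}\ge1-a_T/\Lambda$, on this event

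$$
\begin{aligned}
\int_Z\hat L\,\mathbf 1\{a_T\le\Lambda\}\,d\mu
&\ge p-\frac1\Lambda\int_Za_T\,d\mu+X-\frac{\operatorname{tr}(AY)}{\Lambda}\\
&\ge p\Bigl(1-\frac{\operatorname{tr}A}{\Lambda pD}\Bigr)_+-|X|-\sqrt{\frac{\Gamma pD}{\Lambda}}\,\|Y\|_F .
\end{aligned}
$$

Off this event the last expression is nonpositive, so it is still a lower bound for the left side.

Take expectations and use (5). The total error is at most

$$
p\bigl(2\eta+\sqrt{3\eta}+\sqrt{3\eta\Gamma/\Lambda}\bigr)\le p/d.\qquad\square
$$

## Appendix C. Proofs of Theorems in Section 3

### C.1 Proof of Theorem 3.1

Fix $\gamma\in(0,1/2)$. We first prove the theorem with $\kappa=(1-\gamma)^2$ when $d\ge d_\gamma$ and $\delta\ge e^{-d^2}$, for a suitable threshold $d_\gamma$. In this part, $o(1)$ refers to $d\to\infty$ with $\gamma$ fixed, uniformly in $\delta$. Consider an algorithm with $T\le(1-\gamma)^2T_0(\epsilon,\delta)$.

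**Choice of the window.** Let $\bar{\mathbb P}$ be the law under which all background vectors are conditioned to be tame and the reward is $hF$. Since $\sum_b\psi_b^2\le1$, Lemma 4.1 provides an index $b$ with

$$
p:=\mu(Z_b)\ge\frac1D,\qquad \bar{\mathbb E}\sum_{t\le T}\psi_b(x_t)^2\le\frac{pT}{1-3/d}.
$$

Use this $b$ to define $(\mathbb P_u)$. Then $\bar{\mathbb P}$ is $\mathbb P_0$ conditioned on $g_b$ being tame.

**A lowered peak.** Choose $\delta_\gamma>0$ such that $(\gamma/2)^{1+1/\gamma}\delta^{-\gamma^2}\ge2$ for all $\delta\le\delta_\gamma$. Put $\alpha=\sqrt{d\ln d}/\beta$ if $\delta\le\delta_\gamma$, and $\alpha=1$ otherwise. In both cases $\alpha^2\beta^2\le(1+o(1))d\ln d$.

We have $D\ge(1-4/d)\,\mathfrak D(B^2/\epsilon^2)$. The trace bound in Lemma 4.3 therefore gives

$$
\frac{\alpha^2\,\bar{\mathbb E}\operatorname{tr}A}{\Lambda pD}\le\frac{\alpha^2h^2T}{\sigma^2\Lambda D(1-3/d)}\le(1+o(1))(1-\gamma)(1-\delta).
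$$

By Lemma 4.2,

$$
\mathbb E_0\Bigl(1-\frac{\alpha^2\operatorname{tr}A}{\Lambda pD}\Bigr)_+\ge(1-e^{-d^3})\,\bar{\mathbb E}\Bigl(1-\frac{\alpha^2\operatorname{tr}A}{\Lambda pD}\Bigr)\ge\delta+\gamma(1-\delta)-o(1).
$$

Apply Lemma 4.4 to the family $(\mathbb P_{\alpha u})_u$, whose vectors are $\alpha v_t$. Since $1-\delta>2/3$, we obtain $z\in Z_b$ with

$$
\mathbb P_{\alpha\phi(z)}(\mathcal E)\ge\delta+\gamma/2, \tag{7}
$$

where $\mathcal E=\{\alpha^2a\le\Lambda,\ K(\hat x,z)\le1/d\}$ and $a=\phi(z)^\top A\phi(z)$.

**Raising the peak.** Suppose $\delta\le\delta_\gamma$. Write $L^{(s)}$ for the density (2) at $u=s\phi(z)$, and put $\lambda=1+\gamma$. Direct computation gives

$$
(L^{(\alpha)})^\lambda(L^{(1)})^{1-\lambda}=L^{(\lambda\alpha+1-\lambda)}\exp\bigl(\tfrac12\lambda(\lambda-1)(1-\alpha)^2a\bigr).
$$

On $\mathcal E$ we have $(1-\alpha)^2a\le(1/\alpha-1)^2\Lambda=2(1-\gamma)\ln(1/\delta)$. Hölder's inequality then yields

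$$
\mathbb P_{\alpha\phi(z)}(\mathcal E)\le\delta^{-(\lambda-1)(1-\gamma)}\,\mathbb P_{\phi(z)}(\mathcal E)^{(\lambda-1)/\lambda}.
$$

Combining this with (7),

$$
\mathbb P_{\phi(z)}(\mathcal E)\ge(\gamma/2)^{1+1/\gamma}\delta^{1-\gamma^2}\ge2\delta .
$$

If $\delta>\delta_\gamma$, then $\alpha=1$ and (7) applies directly. In either case,

$$
\mathbb P_{\phi(z)}(\mathcal E)\ge\delta+\min\{\delta,\gamma/2\}>\delta+e^{-d^3}.
$$

So with probability greater than $\delta$, the event $\mathcal E$ occurs and $g_b$ is tame. Hence some fixed tame background gives $K(\hat x,z)\le1/d$ with probability greater than $\delta$. By Lemma 4.2, the algorithm fails with probability greater than $\delta$ on a member of $\mathcal H(B)$.

**The remaining pairs $(d,\delta)$.** Suppose $d<d_\gamma$ or $\ln(1/\delta)>d^2$. Over these pairs, the ratio $d\ln d/\ln(1/\delta)$ is bounded in terms of $\gamma$, and it tends to zero as $d/\delta\to\infty$. Thus $2\ln(1/\delta)/\beta^2$ is bounded below and tends to one, and Lemma 2.1 gives the required bound.

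Taking $\gamma=1/4$ proves form (a). Taking $\gamma$ small proves form (b). $\square$

### C.2 Proof of Theorem 3.2

After decreasing $c$ in form (a), or increasing the threshold in form (b), we may assume that Theorem 3.1 holds with some $\kappa'>\kappa$ at all confidence levels near $\delta$. Put

$$
\epsilon=\sigma\beta\sqrt{\kappa(1-\delta)\mathfrak D(T)/T}.
$$

Suppose that an algorithm has $\mathbb P_f(R_T>\epsilon T)\le\delta$ for all $f\in\mathcal H(B)$, and fix a small $a>0$.

If $R_T\le\epsilon T$, then at least a fraction $a/(1+a)$ of the queries are $(1+a)\epsilon$-optimal. A random sample of $O_{a,\delta}(1)$ queries then contains such a point, except with probability $a\delta/2$. Query each sampled point $O_{a,\delta}(\sigma^2/\epsilon^2)=o(T)$ more times, and report the one with the best empirical mean. Except with probability $a\delta/2$, this loses at most $a\epsilon$. Hence

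$$
T^*\bigl((1+2a)\epsilon,(1+a)\delta\bigr)\le(1+o(1))\,T .
$$

On the other hand, $\mathfrak D(B^2/\epsilon^2)\sim\mathfrak D(T)$, so $T\sim\kappa\,T_0(\epsilon,\delta)$. For small $a$ and large $T$, this contradicts Theorem 3.1 with constant $\kappa'$.

The bound on $R_T^*$ follows from form (a) with $\delta=1/4$, because $\beta(d,1/4)^2\ge d\ln(d+1)$. $\square$

## Appendix D. Proof of Theorem 5.1

Fix $\gamma\in(0,1/8]$. Put $N=\lceil(1+\gamma/d)N_\epsilon\rceil$ and $\delta'=\gamma\delta/5$. Then $D\le(e^\gamma+o(1))\,\mathfrak D(B^2/\epsilon^2)$.

The algorithm below uses $O(D/\epsilon^2)$ queries. By Lemma 2.2, the reward is within $O(\epsilon^{1+\gamma/(2d)})$ of an element of $\mathcal P_N$. The Kullback–Leibler divergence between the two laws of the history therefore tends to zero, uniformly over $\mathcal H(B)$. So it suffices to treat $f\in\mathcal P_N$, and to find a $(1-\gamma)\epsilon$-optimal point with failure probability at most $\delta-\delta'$. Fix a maximizer $x^*$ of $f$.

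**Step 1: estimation on a random cap.** Draw a closed cap $S$ of measure $1-(1-\gamma)\delta$ with a uniformly random center. It misses $x^*$ with probability $(1-\gamma)\delta$. From now on, condition on a cap that contains $x^*$.

Choose $r_0\in(0,1)$, independent of $N$, such that the $r_0$-neighborhood $S'$ of $S$ has measure at most $\mu(S)+\gamma$. Let $\nu$ equal $\mu$ on $S'$ and $\gamma\mu$ elsewhere. Its mass is at most $1-\delta+3\gamma$.

The matrix $H=D\int\phi\phi^\top d\nu$ satisfies $\gamma I\preceq H\preceq I$, so $H^{-1}\preceq I+\gamma^{-1}(I-H)$. For $x\in S$ and large $N$, Lemma F.1(2) gives

$$
\phi(x)^\top H^{-1}\phi(x)\le1+\frac D\gamma\int_{\rho(x,w)\ge r_0}K(x,w)^2\,d\mu(w)\le1+\gamma .
$$

By Carathéodory's theorem, we can replace $\nu$ by a measure with at most $D^2+1$ atoms, the same mass, and the same $H$. Query each atom $x$ exactly $\lceil n\nu(\{x\})\rceil$ times, with $n$ chosen below.

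The least squares estimate is $\hat f=f+s\xi$, where $s=\sigma\sqrt{D/n}$ and $\xi=\langle g,\phi\rangle$. Here $g$ is a centered Gaussian vector with covariance at most $H^{-1}\preceq\gamma^{-1}I$. In particular, $\operatorname{Var}\xi(x)\le1+\gamma$ on $S$.

**Step 2: nominees.** Put $r=\gamma^2\sqrt d/N$, and take a maximal $r$-separated subset of $S$. Let the cells $S_j$ be the intersections of $S$ with the closed caps of radius $r$ around these points. The cells cover $S$, and there are at most $J=(2\pi/r)^d$ of them.

Each cell nominates a maximizer of $\hat f$ in it. Keep the $m=\lceil\gamma^4D\rceil$ cells whose nominees have the largest values of $\hat f$. If there are fewer than $m$ cells, keep all of them; the bound on $\bar M$ below is then not needed. Since $D\ge(N/d)^d$,

$$
J/m\le\gamma^{-4}\bigl(2\pi\sqrt d/\gamma^2\bigr)^d. \tag{8}
$$

**Step 3: the noise in the cells.** By (1) and $\gamma\le1/8$, the standard deviation of $\xi(x)-\xi(x')$ is at most $\gamma\|x-x'\|/(2r)$. By Sudakov–Fernique, $M_j=\max_{S_j}\xi$ has mean at most $\gamma\sqrt{d+1}$. It is also sub-Gaussian with variance parameter $1+\gamma$.

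Let $\bar M$ be the average of the $m$ largest $M_j$. For $\lambda>0$ we have $e^{\lambda\bar M}\le m^{-1}\sum_je^{\lambda M_j}$. Taking expectations and optimizing over $\lambda$ gives

$$
\mathbb E\bar M\le\gamma\sqrt{d+1}+\sqrt{2(1+\gamma)\ln(J/m)} .
$$

The variable $\bar M$ is the maximum of the Gaussian variables $m^{-1}\sum_{i\le m}\xi(z_i)$, where the $z_i$ range over $m$ distinct cells. Their variances are at most $\gamma^{-1}m^{-2}\sum_{i,j}K(z_i,z_j)$. For fixed $R$, only $O_{d,\gamma,R}(1)$ cells come within distance $R/N$ of a given point. By Lemma F.1(1), the variances are therefore at most

$$
\gamma^{-1}\bigl(C_d/R+O_{d,\gamma,R}(1/m)\bigr).
$$

Since $R$ is arbitrary, they tend to zero uniformly as $N\to\infty$.

Put $\ell=\sqrt{2\ln(1/\delta')}$, and fix a cell $S_*$ containing $x^*$. By Gaussian concentration, for large $N$ each of the following fails with probability at most $\delta'$:

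- $\xi(x^*)\ge-\sqrt{1+\gamma}\,\ell$;
- $\max_{S_*}\xi-\xi(x^*)\le\gamma(\sqrt{d+1}+\ell)$;
- $\bar M\le\sqrt{d+1}+\sqrt{2(1+\gamma)\ln(J/m)}$.

Assume that all three hold. If $S_*$ is kept, its nominee has gap at most $s\gamma(\sqrt{d+1}+\ell)$. Otherwise, every kept nominee has estimate at least $\hat f(x^*)$, so their average gap is at most $s(\bar M-\xi(x^*))$. By (8), in both cases some kept nominee has gap at most $s\beta'$, where

$$
\beta'=\sqrt{1+\gamma}\,\beta+C_\gamma\sqrt d
$$

and $C_\gamma$ depends only on $\gamma$. Choose $n$ so that $s\beta'=(1-2\gamma)\epsilon$.

**Step 4: final selection.** Run median elimination (Appendix F.1) on the kept nominees, with accuracy $\gamma\epsilon$ and failure probability $\delta'$. It uses at most

$$
C\gamma^2\ln(1/\delta')\,\sigma^2D/\epsilon^2\le C'\gamma\beta^2\sigma^2D/\epsilon^2
$$

queries, with $C'$ absolute. The output is $(1-\gamma)\epsilon$-optimal except with probability $(1-\gamma)\delta+4\delta'=\delta-\delta'$.

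Step 1 uses at most $(1-\delta+3\gamma)n+D^2+1$ queries. Adding the two costs,

$$
\limsup_{\epsilon\to0}\frac{T^*(\epsilon,\delta)}{T_0(\epsilon,\delta)}\le(1+C\gamma)\bigl(1+C_\gamma\sqrt d/\beta\bigr)^2 .
$$

The ratio $\sqrt d/\beta$ is bounded by an absolute constant and tends to zero as $d/\delta\to\infty$. Taking $\gamma=1/8$ proves the first claim, and taking $\gamma$ small proves the second. $\square$

## Appendix E. Proof of Theorem 5.2

### E.1 A Bayesian Bound

**Lemma E.1.** *Let $N,T\ge2$, and let $f_0$ be a function on $\mathbb S^d$. Let $\mathcal G\subset\mathcal P_N$ be a finite set whose elements $f$ satisfy $\|f\|_\infty\le2B$ and $\|f-f_0\|_\infty\le\sigma$. For every prior on $\mathcal G$, some algorithm has Bayesian regret at most*

$$
U:=C\sigma\sqrt{d\ln(d+1)\,TD}+CBD^2\ln T .
$$

*Proof.* Fix a maximizer $x^*$ for each $f\in\mathcal G$. Let $\mathcal I_t$ be the history before step $t$, and let $\pi_t$ be the law of $x^*$ given $\mathcal I_t$. Put

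$$
\Sigma_t=\int\phi\phi^\top d\pi_t,\qquad \Delta_t=\mathbb E\Bigl[f(x^*)-\int f\,d\pi_t\Bigr].
$$

**The algorithm.** It runs epochs $i=0,1,\dots$, with $n=2^i$. In epoch $0$, put $s=1$. In a later epoch, let $s$ be the step of the previous sampling phase with the least $\Delta_s$. This index is deterministic. Each epoch has two phases.

1. *Design phase.* By Carathéodory's theorem, choose a probability measure $\pi'$ with at most $D^2+1$ atoms and second moment matrix $\Sigma_s$. Query each atom $x$ exactly $\lceil n\pi'(x)\rceil$ times, and let $\hat f$ be a least squares estimate from these queries. Pad the phase to length $n+D^2+1$.
2. *Sampling phase.* For $n$ steps, draw $x_t\sim\pi_t$.

Since $1\in\mathcal P_N$, the measures $\pi'$ and $\pi_s$ give the same integral to every element of $\mathcal P_N$. So the design phase has regret at most $n\Delta_s+4B(D^2+1)$. For $i\ge1$, the term $n\Delta_s$ is at most twice the regret of the previous sampling phase. It therefore suffices to show that each sampling phase satisfies

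$$
\sum_t\Delta_t\le C\sigma\sqrt{d\ln(d+1)\,nD}. \tag{9}
$$

**Cells.** Put $\Phi=D^{-1/2}(\Sigma_s^+)^{1/2}\phi$, where $+$ denotes the pseudoinverse. Then $\int\|\Phi\|^2d\pi_s\le1$. Split the support of $\pi_s$ into shells: shell $0$ is $\{\|\Phi\|\le1\}$, and shell $l\ge1$ is $\{2^{l-1}<\|\Phi\|\le2^l\}$. Shell $l\ge1$ has probability at most $4^{1-l}$.

Apply Lemma F.3 to $2^{-l}\Phi$. It splits shell $l$ into at most $M=2N^d$ cells, whose images under $\Phi$ have Gaussian width at most $C2^l\sqrt d$. These cells are determined by $\mathcal I_s$. Let $J$ be the cell containing $x^*$.

For a step $t$ of the sampling phase, write

$$
p_j=\mathbb P(J=j\mid\mathcal I_t),\qquad \bar f=\mathbb E[f\mid\mathcal I_t],\qquad \bar f_j=\mathbb E[f\mid\mathcal I_t,J=j].
$$

Then

$$
\Delta_t=\mathbb E[f(x^*)-\bar f_J(x^*)]+\mathbb E[\bar f_J(x^*)-\bar f(x^*)]. \tag{10}
$$

**The first term of (10).** Given $(\mathcal I_t,J)$, draw a copy $x'$ of $x^*$ independently of $f$. The first term equals $\mathbb E[f(x^*)-f(x')]$. Since $\hat f$ is $\mathcal I_t$-measurable, $\mathbb E\hat f(x')=\mathbb E\hat f(x^*)$. So the term equals $\mathbb E[\xi(x')-\xi(x^*)]$, where $\xi=\hat f-f$.

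The design matrix dominates $n\Sigma_s$ and has the same range. Hence, given $(\mathcal I_s,f)$, the process $\xi$ on the support of $\pi_s$ is centered Gaussian, with covariance dominated by that of $\sigma\sqrt{D/n}\,\langle g,\Phi\rangle$ for a standard Gaussian $g$.

The point $x'$ lies in the cell of $x^*$, and the shell index $l$ of $x^*$ satisfies $\mathbb E\,2^l\le3$. By Sudakov–Fernique, the first term is at most $C\sigma\sqrt{dD/n}$.

**The second term of (10).** Define $q\in[1/2,1)$ by $1/(1-q)=2+\ln d!$, and condition on $\mathcal I_t$. Write

$$
\bar f_j-\bar f=\langle w_j,\phi\rangle,\qquad \bar\phi_j=\mathbb E[\phi(x^*)\mid\mathcal I_t,J=j],\qquad \tau_j=p_j\,\bar\phi_j^\top\Sigma_t^+\bar\phi_j .
$$

Since $\sum_jp_j\bar\phi_j\bar\phi_j^\top\preceq\Sigma_t$, we have $\tau_j\le1$ and $\sum_j\tau_j\le D$. Hölder's inequality gives

$$
\sum_jp_j^{1-q}\tau_j\le\Bigl(\sum_j\tau_j^{1/q}\Bigr)^q\le D^q .
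$$

By Cauchy–Schwarz, the conditional value of the second term satisfies

$$
\sum_jp_j\langle w_j,\bar\phi_j\rangle\le\sqrt{D^qG_t},\qquad G_t:=\sum_jp_j^q\int(\bar f_j-\bar f)^2d\pi_t. \tag{11}
$$

**The potential.** Given also $x_t$, let $P$ be the law of the observation, and let $P_j$ be its law given $J=j$. Put $L_j=dP_j/dP$ and $H_j^2=\mathbb E_P(\sqrt{L_j}-1)^2$.

Both laws have second moment at most $2\sigma^2$ about $f_0(x_t)$. By Cauchy–Schwarz,

$$
(\bar f_j(x_t)-\bar f(x_t))^2\le8\sigma^2H_j^2 .
$$

The weighted AM–GM inequality $L^q\le2(1-q)\sqrt L+(2q-1)L$ gives $\mathbb E_PL_j^q\le1-(1-q)H_j^2$.

The next posterior probability of cell $j$ is $p_jL_j$. So at step $t$, the potential $\sum_jp_j^q$ decreases in conditional expectation by at least $(1-q)G_t/(8\sigma^2)$. At step $s$ the potential is at most

$$
M^{1-q}\Bigl(1+\sum_{l\ge1}4^{(1-l)q}\Bigr)\le3M^{1-q},
$$

and by concavity its expectation never increases. Thus $\sum_t\mathbb EG_t\le24\sigma^2M^{1-q}/(1-q)$.

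Since $M/D\le d!$, we have $(M/D)^{1-q}\le e$. By (11) and Cauchy–Schwarz, the second terms of (10) sum to at most $\sigma\sqrt{24e\,nD(2+\ln d!)}$. This proves (9). Summing over the epochs $i\le\lceil\log_2T\rceil$ proves the lemma. $\square$

### E.2 From the Bayesian Bound to the RKHS Ball

In Lemma E.1, the vectors $(\mathbb E_fR_T)_{f\in\mathcal G}$ achieved by randomized algorithms form a convex subset of $\mathbb R^{\mathcal G}$. By the separating hyperplane theorem, a single algorithm has regret at most $U+1$ on every $f\in\mathcal G$.

Apply Lemma 2.2 with $\epsilon=T^{-1/2}$ and $a=1/(2d)$, and then discretize. For large $T$, this gives a degree $N$ with $D\le2\mathfrak D(T)$ and a finite set $\mathcal G_0\subset\mathcal P_N$ of functions bounded by $2B$. Each $f\in\mathcal H(B)$ is within $\zeta=O(T^{-1/2-1/(8d)})$ of some $p\in\mathcal G_0$.

The functions in $\mathcal H(B)$ share a Lipschitz constant. So $O(\ln T)$ queries on a fixed finite net produce a function $f_0$ with $\|f-f_0\|_\infty\le\sigma/2$, except with probability $1/T$. After these queries, run the algorithm above for

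$$
\mathcal G=\{p'\in\mathcal G_0:\|p'-f_0\|_\infty\le\sigma\}.
$$

When the first stage succeeds, $p\in\mathcal G$.

Under $f$, the log-likelihood ratio of $f$ against $p$ in the second stage is a martingale plus a drift. The martingale has conditionally Gaussian increments with total variance at most $T\zeta^2/\sigma^2=O(T^{-1/(4d)})$, and the drift is at most half of that. Hence the likelihood ratio exceeds $2$ with probability $o(1/T)$.

On every path, the regrets measured with $f$ and with $p$ differ by at most $2\zeta T$. Therefore

$$
\mathbb E_fR_T\le2(U+1)+2\zeta T+O(\ln T).
$$

Every term other than the first term of $U$ is $o(\sqrt T)$, which proves the theorem. $\square$

## Appendix F. Helper Lemmas

### F.1 Standard Results

We use three facts about Gaussian processes (see Boucheron et al., 2013). The *Gaussian width* of a set $E$ is $\mathbb E\sup_{u\in E}\langle g,u\rangle$ for a standard Gaussian $g$.

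- **Sudakov–Fernique.** If the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.
- **Concentration.** The supremum of a bounded centered Gaussian process with variances at most $s^2$ is sub-Gaussian about its mean, with variance parameter $s^2$.
- **Dudley.** Suppose that a subset of the unit ball is covered by $b_j$ balls of radius $2^{1-j}$ for each $j\ge0$. Then its Gaussian width is at most $C\sum_j2^{-j}\sqrt{\ln b_j}$.

We also use the following two results.

- **Median elimination** (Even-Dar et al., 2006). Let $\epsilon\le\sigma$ and $\delta<1/2$. Among $m$ arms, an $\epsilon$-optimal arm can be found with probability $1-\delta$ using at most $Cm\sigma^2\epsilon^{-2}\ln(1/\delta)$ queries. The original proof uses bounded rewards only through Hoeffding's inequality, which the Gaussian tail bound replaces.
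- **Volume of algebraic varieties** (Lelong and Stoll; see Chirka, 1989). Let $W\subset\mathbb C^D$ be an irreducible algebraic variety of dimension $n\ge1$. Its $2n$-dimensional volume in any ball of radius $r$ is at most $\deg(W)\,\pi^nr^{2n}/n!$. If the ball is centered on $W$, this volume is at least $\pi^nr^{2n}/n!$.

### F.2 Helper Lemmas for the Kernel $K$

**Lemma F.1.** *The following hold for all $x,z\in\mathbb S^d$.*

1. *$|K(x,z)|\le C_d/(1+N\rho(x,z))$, where $C_d$ depends only on $d$.*
2. *$D\int(1-x^\top w)K(x,w)^2d\mu(w)\le2\sqrt{1-D_{N-1}/D_N}$, which tends to zero as $N\to\infty$.*
3. *If $d$ is large, $N\ge N_0(d)$, and $N\rho(x,z)\ge\sqrt d\,\ln^2d$, then $|K(x,z)|\le d^{-123}$.*

*Proof.* *Part 1.* By Szegő (1939, Eq. (4.5.3)), $K(x,z)=P(x^\top z)/P(1)$ for the Jacobi polynomial $P=P_N^{(d/2,\,d/2-1)}$. Here $P(1)$ has order $N^{d/2}$. Theorem 7.32.2 there gives $P(\cos\rho)=O(N^{-1/2}\rho^{-(d+1)/2})$ for $1/N\le\rho\le\pi/2$. After reflection, it gives $P(\cos\rho)=O(N^{d/2-1})$ for $\rho\ge\pi/2$. Together with $|K|\le1$, these bounds prove part 1.

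*Part 2.* Let $G_n$ be the reproducing kernel of $\mathcal P_n$ at $x$, so that $G_N=DK(x,\cdot)$. The polynomial $(1-x^\top w)G_{N-1}(w)$ lies in $\mathcal P_N$ and vanishes at $x$, so it is orthogonal to $G_N$. Hence

$$
\int(1-x^\top w)G_N^2\,d\mu=\int(1-x^\top w)G_N(G_N-G_{N-1})\,d\mu\le2\sqrt{D_N(D_N-D_{N-1})}.
$$

Dividing by $D_N$ proves part 2.

*Part 3.* We use the Mehler–Heine formula (Szegő, 1939, Theorem 8.1.1) and Poisson's integral for Bessel functions. They show that the value of $K$ at distance $r/N$ converges, locally uniformly in $r$, to

$$
\Psi(r)=c_d\int_{-1}^1e^{iru}(1-u^2)^{(d-1)/2}du,
$$

where $c_d\le\sqrt d$ is determined by $\Psi(0)=1$.

Replace the segment $[-\frac12,\frac12]$ by the other three sides of the rectangle of height $1/\sqrt d\le1/4$ above it. On the top side, $|e^{iru}|=e^{-r/\sqrt d}$ and $|1-u^2|\le1+1/d$. On the rest of the contour, $|e^{iru}|\le1$ and $|1-u^2|\le0.9$. Therefore

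$$
|\Psi(r)|\le2\sqrt d\,\bigl(e^{-r/\sqrt d}+0.9^{(d-1)/2}\bigr).
$$

For large $d$ and $r\ge\sqrt d\ln^2d$, this is at most $d^{-124}$. That proves part 3 when $N\rho\le C_dd^{123}$, and part 1 covers larger distances. $\square$

**Lemma F.2.** *Let $d$ be large and $N\ge N_0(d)$. For every $v\in\mathbb R^D$ with $\|v\|\le1$,*

$$
\mu\{z:\langle v,\phi(z)\rangle\ge d^{-61}\}\le\frac{\omega_d}{D},\qquad \omega_d:=6d^{122}\Bigl(\frac{e\ln^2d}{\sqrt d}\Bigr)^d .
$$

*Proof.* Call the set $E$, and put $r=\sqrt d\,\ln^2d/N$. By Lemma F.1(3),

$$
d^{-122}\mu(E)^2\le\Bigl\|\int_E\phi\,d\mu\Bigr\|^2=\iint_{E\times E}K\,d\mu\,d\mu\le d^{-123}\mu(E)^2+\mu(E)V(r).
$$

Thus $\mu(E)\le2d^{122}r^d$. For large $N$ we have $D\le3N^d/d!\le3(eN/d)^d$, and the claim follows. $\square$

### F.3 A Helper Lemma about Packing Numbers

**Lemma F.3.** *Let $\Phi:\mathbb S^d\to\mathbb R^D$ have coordinates in $\mathcal P_N$, with $N\ge1$. Let $E\subset\mathbb S^d$ be a finite set on which $\|\Phi\|\le1$. Then $E$ splits into at most $M=2N^d$ parts whose images under $\Phi$ have Gaussian width at most $C\sqrt d$.*

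*Proof.* **Packing.** Extend $\Phi$ to the irreducible complex quadric $\{z\in\mathbb C^{d+1}:\sum_iz_i^2=1\}$. Let $W$ be the Zariski closure of its image. It is irreducible, of dimension $n\le d$. The case $n=0$ is trivial, so assume $n\ge1$.

A generic affine subspace of codimension $n$ meets $W$ in $\deg W$ points, all of which lie in the image. The preimage of these points is defined by the quadric and $n$ equations of degree at most $N$. By Bézout's inequality it has at most $2N^n$ irreducible components, and each component maps to a single point. Hence $\deg W\le M$.

Take an $r$-separated subset of $\Phi(E)$, with $r\le1$. The open balls of radius $r/2$ around its points are disjoint and lie in the ball of radius $1+r/2$. By the volume bounds in Appendix F.1, the subset has at most $M(3/r)^{2d}$ points.

**Partition.** For $j=0,1,\dots$, take a maximal $2^{-j}$-separated subset $\mathcal N_j$ of $\Phi(E)$, stopping when $\mathcal N_j=\Phi(E)$. Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. Every point of $\Phi(E)$ is then within $2^{1-j}$ of its ancestor in $\mathcal N_j$.

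List $\Phi(E)$ in depth-first order, so that the points with a common level-$j$ ancestor form a consecutive group. For each $j$, cut the list after every $b_j$-th group of level $j$, where

$$
b_j=2^{j+1}(3\cdot2^j)^{2d}.
$$

Level $j$ contributes at most $M2^{-j-1}$ cuts. There are thus fewer than $M$ cuts, and so at most $M$ pieces. For every $j$, each piece is covered by $b_j$ balls of radius $2^{1-j}$. By Dudley's bound, its Gaussian width is at most $C\sqrt d$. The preimages of the pieces form the required partition of $E$. $\square$
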